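\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{\LARGE \bf
On a Finite-Horizon Proof of the Converse Lyapunov Theorem\\
for Uniform Degree-$m$ Estimates
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Narter and Incer proved that an equilibrium of a locally Lipschitz
time-varying system satisfies a local uniform decay estimate of degree
\(m\ge0\) if and only if it has a continuous Lyapunov function with
quadratic bounds and dissipation of order \(V^{1+m/2}\). This paper gives a
simpler proof. We minimize the decay envelope over the past of a
trajectory. The past is a compact interval, so no tail estimate or
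infinite-horizon limit is needed, and one argument covers every degree. The
resulting function has the same gain and rate as the given estimate, on any
smaller ball. It may depend on time even when the system does not.
\end{abstract}

\section{Introduction}

Converse Lyapunov theorems turn a bound on trajectories into a function
that certifies the bound~\cite{khalil,kellett}. Narter and
Incer~\cite{narter} recently obtained such a theorem for a whole scale of
convergence rates. Their degree-\(m\) estimate compares the norm of a
solution with the flow \(\phi\) of \(\dot z=-\alpha z^{1+m}\), which decays
exponentially if \(m=0\) and like \(t^{-1/m}\) if \(m>0\). They show that a
uniform estimate of this kind is equivalent to the existence of a
continuous \(V\), comparable to \(\|x\|^2\), with
\(D_f^+V\le-cV^{1+m/2}\) \cite[Thm.~4.8]{narter}.

The hardest part of their proof is the continuity of \(V\). Their function
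is a supremum over the entire future of a solution, whereas continuous
dependence on initial data controls only bounded time intervals. The
horizon must therefore be truncated, the tails bounded, and a uniform limit
taken.

This work disappears if we use the past, which is the compact interval
\([0,t]\). To see the idea, suppose for the moment that every solution
\(y\) exists on \([0,\infty)\) and satisfies
\(\|y(t)\|\le K\phi(t-s;\|y(s)\|)\) for \(0\le s\le t\). Each past instant
\(s\) then supplies a bound on the present state, and we keep the best one:
\begin{equation}
\label{eq:idea}
    W(t,y(t)):=\min_{0\le s\le t}\phi\bigl(t-s;\|y(s)\|\bigr).
\end{equation}
This function is continuous by compactness. The choice \(s=t\) gives
\(W(t,x)\le\|x\|\), and the inequality \(\|x\|\le KW(t,x)\) is the
hypothesis itself. Moreover, a minimizing instant remains available at
later times, so \(W\) decays at least as fast as \(\phi\). Thus \(V=W^2\)
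is the required function.

\textbf{Contributions.}
We turn this observation into a complete proof of
\cite[Thm.~4.8]{narter}, for all real \(m\ge0\) and under the original
hypotheses: the vector field is continuous in time and locally Lipschitz in
the state, and the estimate is only local. To handle locality, we cut off
the vector field far from the origin and stop the clock \(t-s\)
in~\eqref{eq:idea} while the solution is outside the ball on which the
estimate is known. The proof loses nothing in the gain \(K\) or the rate
\(\alpha\). For completeness, we also prove the direct theorem and its test
for the exact degree \cite[Thm.~4.1]{narter}. That part is the usual
comparison argument, and the novelty lies in the converse.

\section{Related Work}

Converse constructions for asymptotic stability usually integrate along the
forward solution, following Massera~\cite{massera}, or take a weighted
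supremum along it, following Yoshizawa~\cite{yoshizawa};
see~\cite{kellett} for a survey and~\cite{bacciotti} for algebraic rates.
The function of~\cite{narter} combines the two:
\[
    \sup_{\tau\ge t}\Bigl\{\|y(\tau)\|^2
    +a\int_t^\tau\|y(s)\|^{m+2}\,ds\Bigr\}.
\]
Its upper bound requires evaluating an improper integral. Its continuity
is derived from uniform tail estimates for the state and for the integral,
followed by a uniform approximation.

Gr\"une~\cite{grune} showed how an envelope that is itself a scalar flow
leads to Lyapunov functions that retain the decay rate, and our use of the
semigroup law comes from that line of work. Jagt and
Peet~\cite{jagt1,jagt2} develop it for autonomous systems. The shortest
earlier argument known to us is \cite[Lem.~6, Thm.~8]{jagt2}, which treats
\(m>0\) on a forward-invariant set. Up to a power, their function is
\(\sup_{s\ge0}\phi(-s;\|y(s)\|/K)\). They check that the envelope is
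defined at these negative times, reduce its rate slightly, deduce that the
tail of the supremum is uniformly small, and obtain continuity as a uniform
limit of truncations. None of these four steps occurs in our proof. The
only step we add is the localization described above.

Minimizing over the past is an old device for stability without
attraction. The function \(\min_s\|y(s)\|\), taken over past instants, is
attributed to Persidskii~\cite{persidskii} in \cite[Sec.~6.1]{kellett}.
Backward constructions also give Willems' required supply~\cite{willems}
and the time-varying barrier functions of Maghenem and
Sanfelice~\cite{maghenem}. To our recollection, the converse theorems
in~\cite{lakshmikantham} include the composition of a scalar comparison
flow with the backward solution at the single instant \(s=0\).
Formula~\eqref{eq:idea} is Persidskii's minimum weighted by an envelope of
Gr\"une's type. Our contribution is this combination and its localization.

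\section{Degree Estimates}

We work in the setting of~\cite{narter}. Let
\begin{equation}
\label{eq:system}
    \dot x=f(t,x),\qquad t\ge0,\quad x\in\mathbb R^n,
\end{equation}
have an equilibrium at the origin. The field \(f\) is assumed continuous
in \(t\) and locally Lipschitz in \(x\), with Lipschitz constants uniform
on compact time intervals. We write \(\Psi(\cdot\,;t_0,x_0)\) for the
solution through \((t_0,x_0)\), and \(B_r\) for the open ball of radius
\(r\) about the origin.

For \(m\ge0\), \(\alpha>0\), and \(t,\rho\ge0\), the solution of
\(\dot z=-\alpha z^{1+m}\), \(z(0)=\rho\), is
\[
\phi_m^\alpha(t;\rho)=
\begin{cases}
\rho e^{-\alpha t}, & m=0,\\
\rho(1+m\alpha\rho^mt)^{-1/m}, & m>0.
\end{cases}
\]
We abbreviate it to \(\phi\). It is jointly continuous, nonincreasing in
\(t\), and strictly increasing in \(\rho\). Being a flow, it satisfies
\begin{equation}
\label{eq:semigroup}
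    \phi(0;\rho)=\rho,\qquad
    \phi(t+h;\rho)=\phi\bigl(h;\phi(t;\rho)\bigr).
\end{equation}

\begin{definition}[Uniform degree-\(m\) estimate]
The origin admits a \emph{uniform degree-\(m\) estimate} with rate
\(\alpha>0\), gain \(K>0\), and radius \(R>0\) if
\begin{equation}
\label{eq:estimate}
    \|\Psi(t;t_0,x_0)\|\le K\phi_m^\alpha(t-t_0;\|x_0\|)
\end{equation}
whenever \(t\ge t_0\ge0\) and \(x_0\in B_R\). The set of all \(m\ge0\) for
which such constants exist is denoted by \(\mathcal D_u\). The origin is
\emph{uniformly degree-\(m\) stable} when \(m=\min\mathcal D_u\).
\end{definition}

Taking \(t=t_0\) in~\eqref{eq:estimate} shows that \(K\ge1\).

\begin{definition}[Degree-\(m\) certificate]
A \emph{degree-\(m\) certificate} on \(B_r\) is a continuous function
\(V:\mathbb R_{\ge0}\times B_r\to\mathbb R_{\ge0}\) that satisfies
\begin{gather}
    c_1\|x\|^2\le V(t,x)\le c_2\|x\|^2,\label{eq:bounds}\\
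    D_f^+V(t,x)\le-c_3V(t,x)^{1+\frac m2}\label{eq:dissipation}
\end{gather}
throughout its domain, for some \(c_1,c_2,c_3>0\). Here
\(D_f^+V(t,x)\) is the upper right Dini derivative
\[
    \limsup_{h\downarrow0}
    \frac{V(t+h,\Psi(t+h;t,x))-V(t,x)}{h},
\]
which equals the usual \(\dot V\) when \(V\) is \(C^1\).
\end{definition}

Beyond local existence, uniqueness, and continuation of solutions, we use
two textbook facts.

\emph{Continuous dependence} \cite[Chs.~II and~V]{hartman}. If \(f\)
vanishes for \(x\) outside a fixed ball, then \(\Psi(s;t,x)\) is defined for
all \(s,t\ge0\) and \(x\in\mathbb R^n\), and is jointly continuous.

\emph{Comparison} \cite[Lem.~3.4]{khalil}. Let \(g\) be a locally
Lipschitz scalar function, and let \(z\) solve \(\dot z=g(z)\) on
\([t_0,T)\). If \(v\) is continuous on that interval, \(D^+v\le g(v)\)
there, and \(v(t_0)\le z(t_0)\), then \(v\le z\) on \([t_0,T)\).

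\section{Lyapunov Characterization}

We begin with the passage from a certificate to an estimate. We then prove
the converse and evaluate the construction in two examples.

\subsection{Direct Lyapunov Method}

The following statement contains \cite[Thm.~4.1]{narter} and the
sufficiency half of \cite[Thm.~4.8]{narter}.

\begin{theorem}
\label{thm:direct}
Let \(m\ge0\), and let \(V\) be a degree-\(m\) certificate
for~\eqref{eq:system} on \(B_r\). Then~\eqref{eq:estimate} holds with
\begin{equation}
\label{eq:constants}
    K=\sqrt{c_2/c_1},\qquad
    \alpha=\tfrac12c_3c_2^{m/2},\qquad R=r/K.
\end{equation}
Hence \(m\in\mathcal D_u\), and \(m=\min\mathcal D_u\) if \(m=0\).

Suppose further that \(m>0\), that \(V\) is \(C^1\), and that
\(S\subseteq B_r\) is a forward-invariant set with
\(0\in\overline{S\setminus\{0\}}\). If, for some \(\nu>0\),
\begin{equation}
\label{eq:lower}
    \dot V\ge-\nu V^{1+\frac m2}
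    \quad\text{on }\mathbb R_{\ge0}\times(S\setminus\{0\}),
\end{equation}
then again \(m=\min\mathcal D_u\).
\end{theorem}

\begin{proof}
Let \(x_0\in B_R\), \(x(t):=\Psi(t;t_0,x_0)\), and
\(v(t):=V(t,x(t))/c_2\). While \(x(t)\) stays in \(B_r\), we have
\(D^+v\le-2\alpha v^{1+m/2}\), and \(v(t_0)\le\|x_0\|^2\). Since
\(\phi^2\) solves \(\dot z=-2\alpha|z|^{1+m/2}\), comparison gives
\[
    K^{-2}\|x(t)\|^2\le v(t)\le\phi(t-t_0;\|x_0\|)^2.
\]
In particular \(\|x(t)\|\le K\|x_0\|<r\). The solution therefore never
reaches the boundary of \(B_r\), and~\eqref{eq:estimate} holds for all
\(t\ge t_0\).

For the last claim, take \(t_0=0\) and \(x_0\in S\setminus\{0\}\). By
invariance and uniqueness, \(x(t)\in S\setminus\{0\}\) for all \(t\ge0\),
so~\eqref{eq:lower} gives
\(\frac{d}{dt}V(t,x(t))^{-m/2}\le m\nu/2\). Thus \(V^{-m/2}\) grows at most
linearly, and~\eqref{eq:bounds} yields
\(\liminf_{t\to\infty}t^{1/m}\|x(t)\|>0\). An estimate of degree \(q<m\)
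would force \(t^{1/m}\|x(t)\|\to0\) for all small \(x_0\). This is
impossible, because \(S\setminus\{0\}\) contains arbitrarily small points.
\end{proof}

\subsection{Converse Construction from the Past}

We now come to the main result. The equivalence is
\cite[Thm.~4.8]{narter}, and the values of the constants are a by-product
of our proof.

\begin{theorem}
\label{thm:converse}
For system~\eqref{eq:system} and any \(m\ge0\), we have
\(m\in\mathcal D_u\) if and only if a degree-\(m\) certificate exists on
some ball \(B_r\). More precisely, if~\eqref{eq:estimate} holds with
constants \(\alpha,K,R\), then for every \(r\in(0,R)\) there is a
degree-\(m\) certificate on \(B_r\) with
\[
    c_1=K^{-2},\qquad c_2=1,\qquad c_3=2\alpha.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:direct} gives sufficiency. For necessity,
assume~\eqref{eq:estimate} and fix \(r\in(0,R)\). Decrease \(R\) slightly,
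keeping \(R>r\), so that~\eqref{eq:estimate} holds for \(\|x_0\|\le R\).
Solutions starting in this closed ball stay in \(\{\|x\|\le KR\}\).
Multiply \(f\) by a compactly supported Lipschitz function of \(x\) that
equals \(1\) on the latter set. This changes neither those forward
solutions nor \(D_f^+\) on \(B_r\), so we may assume that \(\Psi\) is
everywhere defined and continuous.

Choose a continuous \(\chi:\mathbb R^n\to[0,1]\) with \(\chi=1\) on
\(B_r\) and \(\chi=0\) outside \(B_R\). For \(t\ge0\) and \(x\in B_r\), put
\(y:=\Psi(\cdot\,;t,x)\) and
\(\theta(s,t):=\int_s^t\chi(y(\tau))\,d\tau\), and define
\begin{equation}
\label{eq:W}
    W(t,x):=\min_{0\le s\le t}\phi\bigl(\theta(s,t);\|y(s)\|\bigr).
\end{equation}
We claim that \(V:=W^2\) is the required certificate.

\emph{Continuity.} With \(s=\lambda t\), formula~\eqref{eq:W} is the
minimum over \(\lambda\in[0,1]\) of a continuous function of
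\((\lambda,t,x)\). Hence the minimum is attained and \(W\) is continuous.

\emph{Bounds.} The choice \(s=t\) gives \(W(t,x)\le\|x\|\). Now let \(s\)
be a minimizer. Then \(\|y(s)\|\le R\). Otherwise, advancing \(s\) to the
first time in \((s,t)\) at which \(\|y\|=R\) would reduce \(\|y(s)\|\)
without changing \(\theta(s,t)\), contrary to minimality.
Thus~\eqref{eq:estimate} applies from time \(s\), and since
\(\theta(s,t)\le t-s\),
\[
    \|x\|\le K\phi\bigl(t-s;\|y(s)\|\bigr)\le KW(t,x).
\]

\emph{Dissipation.} For small \(h>0\), the solution \(y\) lies in \(B_r\)
on \([t,t+h]\), so \(\theta(s,t+h)=\theta(s,t)+h\). Using the same \(s\)
at time \(t+h\), and then~\eqref{eq:semigroup}, we get
\begin{align*}
    W(t+h,y(t+h))
    &\le\phi\bigl(\theta(s,t)+h;\|y(s)\|\bigr)\\
    &=\phi\bigl(h;W(t,x)\bigr).
\end{align*}
Equality holds at \(h=0\). Consequently,
\begin{align*}
    D_f^+V(t,x)
    &\le\frac{d}{dh}\Big|_{h=0}\phi\bigl(h;W(t,x)\bigr)^2\\
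    &=-2\alpha V(t,x)^{1+\frac m2},
\end{align*}
which is~\eqref{eq:dissipation}.
\end{proof}

\begin{remark}[Constants]
Inserting the constants of Theorem~\ref{thm:converse}
into~\eqref{eq:constants} returns the original \(K\) and \(\alpha\), so
only the radius shrinks. The continuous certificates
of \cite[Thm.~8]{jagt2} have a rate strictly below the given one, and the
constants obtained in~\cite{narter} have \(c_2/c_1>K^2\).
\end{remark}

\begin{remark}[Dependence on time]
The proof uses the fact that the time axis in~\eqref{eq:system} begins at
\(0\), and~\eqref{eq:W} may depend on \(t\) even when \(f\) does not. This
is permitted by the statement of \cite[Thm.~4.8]{narter}. If a
time-independent certificate is wanted for an autonomous system, the
forward constructions of~\cite{narter,jagt2} provide one.
\end{remark}

\subsection{Examples}

In the first example the estimate is global and solutions exist at all
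times, so the cutoffs can be omitted and~\eqref{eq:idea} applies as it
stands.

\begin{example}
The solutions of \(\dot x=(-1+2\cos t)x\) satisfy
\(y(t)=y(s)e^{-(t-s)+2(\sin t-\sin s)}\). Hence~\eqref{eq:estimate} holds
with \(m=0\), \(\alpha=1\), and \(K=e^4\), although \(|y|\) grows during
part of each period. Formula~\eqref{eq:idea} gives
\[
    W(t,x)=|x|\min_{0\le s\le t}e^{2(\sin s-\sin t)}.
\]
For \(t\ge3\pi/2\) we obtain \(V=x^2e^{-4(1+\sin t)}\), which satisfies
\(e^{-8}x^2\le V\le x^2\) and \(\dot V=-2V\).
\end{example}

The second example shows why the vector field is cut off.

\begin{example}
In the critical Hopf normal form, the radius \(\rho=\|x\|\) obeys
\(\dot\rho=-\alpha\rho^3\), where \(\alpha>0\) in the attracting case.
Thus~\eqref{eq:estimate} holds with \(m=2\) and \(K=1\). The backward
solution
\[
    \rho(s)=\rho(t)\bigl(1-2\alpha\rho(t)^2(t-s)\bigr)^{-1/2}
\]
fails to reach \(s=0\) when \(2\alpha\rho(t)^2t\ge1\), and
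then~\eqref{eq:idea} is undefined. The localized function~\eqref{eq:W} is
defined for all \(t\ge0\) and \(x\in B_r\). Since \(K=1\), its bounds force
\(V=\|x\|^2\), for which \(\dot V=-2\alpha V^2\).
\end{example}

\section{Conclusion and Future Work}

A local uniform degree-\(m\) estimate yields its own Lyapunov certificate:
the square of the best bound on the present state that the past provides,
suitably localized. Continuity follows from compactness, the quadratic
bounds from the estimate, and dissipation from the semigroup law. A natural
next question is when the certificate can be made smooth, or
time-independent for an autonomous system, with no loss in gain or rate.

\end{document}
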